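# Pseudo-derandomizing approximation in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Oliveira and Santhanam [OS18] proved that every polynomial-time randomized approximation scheme can be made pseudo-deterministic in time $O(2^{n^\delta})$, on most inputs from a samplable distribution and for infinitely many input lengths. We reduce the running time to a polynomial, unconditionally, when an inverse-polynomial fraction of exceptional inputs is allowed.

**Approximation.** For every polynomial-time samplable distribution and all constants $b,k$, we obtain a polynomial-time scheme that is pseudo-deterministic on all but an $n^{-b}$ fraction of the inputs, throughout infinitely many intervals $(m,m^k]$ of input lengths. In time $n^{O(\log^* n)}$ the exceptional fraction becomes negligible, as in [OS18]. On every input, the scheme returns with high probability either its canonical value or a failure symbol. The result applies to the $(0,1)$-Permanent and to the acceptance probability of circuits.

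**Thresholds and hitting sets.** The main step is a pseudo-deterministic construction of a rounding threshold that stays away from the acceptance probabilities of most sampled circuits. It combines the iterative win-win method of [CLO+23] with a generator that hits dense sets at a frequency independent of its output length.

## 1 Introduction

### 1.1 Context and Motivation

Two runs of a randomized approximation scheme will usually return different numbers. Following Gat and Goldwasser [GG11], an algorithm is *pseudo-deterministic* on an input if almost all of its runs return the same canonical answer. The main theorem of Oliveira and Santhanam on approximation [OS18, Theorems 4 and 32] gives this property to any randomized approximation scheme, on average and infinitely often. The price is a running time of $2^{n^\delta}$.

To our knowledge, this bound has not been improved. Chen, Lu, Oliveira, Ren and Santhanam [CLO+23] made the related construction of primes from [OS17] run in polynomial time. Their theorem needs a deterministic polynomial-time test for solutions, which approximation problems need not have. The pseudo-deterministic generator of [LOS21] runs in polynomial time with one bit of advice, but it has $2^{n^\delta}$ seeds. For dense properties that have only a promise-$\mathsf{BPP}$ test, the recent construction in [GHL+26] uses time $2^{n^\delta}$ and $n^\delta$ bits of advice.

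### 1.2 Pseudoderandomization and approximation

Call $t\colon\mathbb N\to\mathbb N$ a *time bound* if it is non-decreasing and time-constructible, $t(n)\ge n$, and $t(n+1)\le t(n)^2$ for all large $n$. Approximation schemes (PRAS and FPRAS) are defined in Section 2.3.

**Theorem 1** (Pseudo-derandomization with polynomial overhead). *Let $f\colon\{0,1\}^*\to\mathbb N$ have an FPRAS, and let $k\ge2$. There is a constant $c$ such that, for every time bound $t$, there are a function $g$, a probabilistic algorithm $A$ running in time $O((t(|x|)/\varepsilon)^c)$ on input $(x,\varepsilon)$, and an infinite set $I\subseteq\mathbb N$ with the following properties.*

1. *For all $x$ and $\varepsilon$, we have $(1-\varepsilon)f(x)\le g(x,\varepsilon)\le(1+\varepsilon)f(x)$, and $A(x,\varepsilon)\in\{g(x,\varepsilon),\bot\}$ with probability at least $1-2^{-|x|}$.*
2. *Let $\{\mathcal D_n\}$ be samplable in time $t$, and let $n\in I$ be large enough. With probability at least $1-1/t(n)$ over $x\sim\mathcal D_n$,*
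$$\Pr_A[A(x,\varepsilon)=g(x,\varepsilon)]\ge1-2^{-n}\qquad\text{for every }\varepsilon\ge1/t(n).$$
3. *The set $I$ contains $\{n: T<t(n)\le T^k\}$ for arbitrarily large $T$.*

*If $f$ has only a PRAS, the same holds for each fixed $\varepsilon$, with $c$, $A$ and $I$ depending on $\varepsilon$.*

| Result | Running time | Mass of exceptional inputs | Sampling time |
|---|---|---|---|
| [OS18] | $O(2^{n^\delta})$ | $n^{-\omega(1)}$ | any polynomial |
| $t(n)=n^b$ | $n^{O(b)}$ | $n^{-b}$ | $n^b$ |
| $t(n)=n^{\log^*n}$ | $n^{O(\log^*n)}$ | $n^{-\omega(1)}$ | any polynomial |
| $t(n)=n2^{\lceil n^{\delta/2}\rceil}$ | $O(2^{n^\delta})$ | $2^{-n^{\delta/2}}$ | $2^{n^{\delta/2}}$ |

Table 1: The earlier result and three instances of Theorem 1, for fixed accuracy.

Running the original scheme whenever $A$ returns $\bot$ gives a valid approximation on every input. In particular, by [JSV04], the $(0,1)$-Permanent has an FPRAS that is pseudo-deterministic on most sampled matrices of infinitely many dimensions. A deterministic polynomial-time scheme for this problem remains open (see [DJ26, KLM26]).

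Like the theorem it improves, Theorem 1 holds on average and infinitely often. On an exceptional input, $A$ may alternate between $g$ and $\bot$. The definition in [OS18] permits this, although the sub-exponential algorithm given there is pseudo-deterministic even on inputs where it is inaccurate. We do not obtain that extra property. Achieving it in polynomial time would prove a hierarchy theorem for $\mathsf{BPTIME}$ [LOS21].

### 1.3 Pseudoderandomization and thresholds

Our canonical value is the $\theta$-quantile of the output of the given scheme, rounded to a grid. Sampling finds it unless $\theta$ is very close to one of polynomially many acceptance probabilities. A random $\theta$ is unlikely to be close to any of them. This is the familiar idea of random rounding [SZ99, DPV18, GL19, ILPS22], and it requires different runs to share $\theta$. We show how to agree on $\theta$ without shared randomness or advice. Let $p(C)$ denote the acceptance probability of a circuit $C$.

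**Theorem 2** (Pseudo-deterministic thresholds). *Let $W$ be a probabilistic polynomial-time algorithm that outputs a Boolean circuit on input $1^N$. Let $\beta$ be any sufficiently large integer, and put $N_i=2^{\beta^i}$ for $i\ge1$. There are rationals $\theta_i\in[1/4,3/4]$ and a probabilistic algorithm $\mathsf{Thr}$, running in time $\mathrm{poly}(N_i)$ on input $i$, such that:*

1. *For every $i$, $\mathsf{Thr}(i)\in\{\theta_i,\bot\}$ with probability at least $1-2^{-N_i}$.*
2. *For infinitely many $i$, $\mathsf{Thr}(i)=\theta_i$ with probability at least $1-2^{-N_i}$, and*
$$\Pr_{C\sim W(1^{N_i})}\big[\,|p(C)-\theta_i|\le N_i^{-9}\,\big]\le 1/N_i.$$

This task is a form of *heavy element avoidance*. Lu, Oliveira, Ren and Santhanam [LORS24] introduced that problem and gave unconditional infinitely-often pseudo-deterministic algorithms for several variants. Their problem asks for an $N$-bit string, whereas we have only polynomially many well-separated thresholds to choose from.

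The proof follows the iterative win-win method of [CLO+23]. A slow computation of $\theta_i$ defines a generator, which is used to choose $\theta_{i+1}$. A bad choice breaks the generator, and this speeds up the computation of $\theta_i$. A good choice gives a computation at the next level that is less slow relative to $N_{i+1}$.

Two difficulties arise in our setting. First, a threshold can only be tested statistically, and a large hitting set may contain evidence against every candidate. We pick the candidate with the least evidence against it, so we need a generator that hits dense sets *frequently*. Second, the fast algorithm does not know $\theta_{i+1}$, and hence does not know which test breaks the generator. It tries them all, so reconstruction must not return a wrong answer when given a useless test.

Theorem 8 provides both properties. Its plan is that of Chen and Tell [CT21]: arithmetize a computation as in [GKR15], and learn the resulting polynomials in order as in [IW01, TV07]. To keep the seed short at every level of hardness, [CLO+23] modify the generator of Shaltiel and Umans [SU05]. We instead recover a polynomial one variable at a time, applying the Nisan–Wigderson generator [NW94] only to tables of polynomial size. The decoding of these tables follows [STV01]. The idea of passing from curve to curve by list decoding comes from [SU05].

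## 2 Preliminaries

### 2.1 Randomness and pseudorandomness

Logarithms are in base 2, and $\mathcal U_M$ is the uniform distribution on $\{0,1\}^M$. A sequence $\{\mathcal D_n\}$, with $\mathcal D_n$ supported on $\{0,1\}^n$, is *samplable in time $t$* if some probabilistic Turing machine, for all large $n$, halts on $1^n$ within $t(n)$ steps with output distributed as $\mathcal D_n$.

Apart from elementary inequalities, the proof of Theorem 1 uses two known results.

**Fact 3** (Designs [NW94, Tre01]). *For every positive integer $\kappa$ there is an integer $\kappa'$ with the following property. Given a power of two $M\geq 2$, one can find in deterministic time $\mathrm{poly}(M)$ sets $J_1,\dots,J_M\subseteq[\kappa'\log M]$ of size $\kappa\log M$ whose pairwise intersections have size at most $\log M$.*

**Fact 4** (List decoding [Sud97]; see also [STV01]). *Let $\mathbb F$ be a field of size $q$, let $d\ge1$, and let $3\sqrt{d/q}\le\alpha\le1$. For any $\varphi\colon\mathbb F\to\mathbb F$, at most $2/\alpha$ polynomials of degree at most $d$ agree with $\varphi$ on at least $\alpha q$ points. They can be listed from the table of $\varphi$ in deterministic time $\mathrm{poly}(q)$.*

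### 2.2 Boolean programs

We describe slow computations by a circuit version of the Boolean programs of [CS99]. A *program* is a list of multi-output circuits made of constants, NAND gates, and oracle gates that compute earlier circuits in the list. Its *size* is the length of its description, in which every wire is listed. Its *arity* is the largest number of inputs of a circuit in the list.

A program $\Pi$ computes the function given by its last circuit. If that circuit has no inputs, we call $\Pi$ *closed* and write $\mathrm{val}(\Pi)$ for its output. For a closed program of size $S$ and arity $\ell$, tabulating the circuits in order gives $\mathrm{val}(\Pi)$ in time $2^{O(\ell)}\mathrm{poly}(S)$.

### 2.3 Approximation

We assume without loss of generality that $1/\varepsilon$ is a positive integer. An *FPRAS* for $f$ runs in time $\mathrm{poly}(|x|,1/\varepsilon)$ and outputs a non-negative integer, which lies in $[(1-\varepsilon)f(x),(1+\varepsilon)f(x)]$ with probability $1-2^{-\Omega(|x|)}$. A *PRAS* consists of one polynomial-time algorithm with this guarantee for each fixed $\varepsilon$.

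As in [OS18], an *i.o.PDAS over $\{\mathcal D_n\}$* consists of one algorithm for each fixed $\varepsilon$, with the following guarantee for infinitely many $n$. With probability $1-n^{-\omega(1)}$ over $x\sim\mathcal D_n$, there is a single value in the above interval that the algorithm outputs with probability $1-2^{-\Omega(n)}$.

## 3 Hitting sets from Boolean programs

Throughout this section, $M$ is a sufficiently large power of two, and
$$\Delta=M^4,\qquad R=M^7,\qquad d=M^{16},\qquad q=M^{30}.$$
The field $\mathbb F$ of size $q$ is constructed by exhaustive search and identified with $\{0,1\}^{30\log M}$. All implicit constants in this section are absolute. A *test* is a function $D\colon\{0,1\}^M\to\{0,1\}$.

### 3.1 Univariate polynomials

The first lemma uses a test to recover a polynomial from far fewer values than its degree. It is important that only $O(\log M)$ random bits determine the evaluation points.

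**Lemma 5** (Recovery from few values). *There are three algorithms running in time $\mathrm{poly}(M)$:*

- *a deterministic map from a table $T\colon\mathbb F\to\mathbb F$ and an $O(\log M)$-bit seed $z$ to a string $\mathsf{NW}^T(z)\in\{0,1\}^M$;*
- *a deterministic map from an $O(\log M)$-bit string $\sigma$ to a list $Q(\sigma)\in\mathbb F^R$;*
- *a probabilistic oracle algorithm $\mathsf{Dec}$.*

*If $T$ is a polynomial of degree at most $d$ and*
$$\Pr[D(\mathcal U_M)=1]-\Pr_z[D(\mathsf{NW}^T(z))=1]\ge1/4,$$
*then $\mathsf{Dec}^D$, given $\sigma$ and the values of $T$ on $Q(\sigma)$, outputs $T$ with probability at least $1-M^{-2}$ over $\sigma$ and its own coins.*

*Proof.* For $u,y\in\mathbb F$, let $\bar T(u,y)=\langle T(u),y\rangle$ be the inner product modulo 2. Take the sets of Fact 3 with $\kappa=60$, and let the $i$-th bit of $\mathsf{NW}^T(z)$ be $\bar T(z|_{J_i})$.

A *trial* is a triple $(i,z,r)$, where $i\in[M]$, $z$ is a seed, and $r\in\{0,1\}^M$. For $w\in\mathbb F^2$, let $z[w]$ be $z$ with the positions in $J_i$ overwritten by $w$. The trial defines a predictor
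$$\pi(w)=r_i\oplus D\big(\bar T(z[w]|_{J_1}),\dots,\bar T(z[w]|_{J_{i-1}}),r_i,\dots,r_M\big).$$
For $j<i$, the string $z[w]|_{J_j}$ takes at most $M$ values as $w$ varies. Thus, using $D$, the whole table of $\pi$ can be computed from the values of $T$ at no more than $M^2$ points. These points depend only on $(i,z)$.

Let $h_i$ be the probability that $D$ accepts the first $i$ bits of $\mathsf{NW}^T(z)$ followed by uniform bits. For fixed $i$ and uniform $z,r,w$, conditioning on whether $r_i=\bar T(w)$ gives
$$\Pr[\pi(w)=\bar T(w)]=1/2+h_{i-1}-h_i.$$
Put $\gamma=1/(8M)$. Since $h_0-h_M\ge1/4$, a uniform trial has expected agreement at least $1/2+2\gamma$ with $\bar T$. Call a trial *successful* if its agreement is at least $1/2+\gamma$. A uniform trial is then successful with probability at least $2\gamma$.

We use $M^4$ trials. Their pairs $(i,z)$ are uniform and pairwise independent, which takes $O(\log M)$ random bits. Their strings $r$ are chosen independently by $\mathsf{Dec}$. The string $\sigma$ consists of the bits for the pairs and an independent uniform point $u_0\in\mathbb F$. The list $Q(\sigma)$ contains $u_0$ and the at most $M^6$ points needed by the trials, padded to length $R$. By Chebyshev's inequality, some trial is successful except with probability at most $1/(2\gamma M^4)=4M^{-3}$.

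For each trial and each $u\in\mathbb F$, the decoder lists all $v\in\mathbb F$ such that $\pi(u,\cdot)$ and $\langle v,\cdot\rangle$ agree on at least a $(1+\gamma)/2$ fraction of inputs. By Parseval's identity, each list has at most $\gamma^{-2}$ entries. Let $\varphi_j(u)$ be the $j$-th entry, or $0$ if there is none.

In a successful trial, averaging shows that $T(u)$ is listed for at least a $\gamma$ fraction of the points $u$. Hence some $\varphi_j$ agrees with $T$ on at least a $\gamma^3$ fraction of $\mathbb F$. As $\gamma^3\ge3M^{-7}=3\sqrt{d/q}$, we can apply Fact 4 with $\alpha=\gamma^3$ to every $\varphi_j$ of every trial. This produces at most $2M^4\gamma^{-5}\le M^{10}$ polynomials, and $T$ is among them if some trial is successful.

The decoder outputs the first of these polynomials that agrees with $T$ at $u_0$, or zero if none does. The polynomials do not depend on $u_0$, so an incorrect one agrees with $T$ there with probability at most $M^{10}d/q=M^{-4}$. The total error is at most $4M^{-3}+M^{-4}\le M^{-2}$. □

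### 3.2 Multivariate polynomials

**Lemma 6** (Learning one variable at a time). *Let $1\le m\le3M$, and let $P\colon\mathbb F^m\to\mathbb F$ have total degree at most $\Delta$. There are generators $G_1^P,\dots,G_m^P$ with $M$ output bits and a common seed length $O(m\log M)$, and a probabilistic algorithm $\mathsf{Learn}$. They are uniform and run in time $\mathrm{poly}(M)$ with oracle access to $P$. For every test $D$:*

1. *With probability at least $1-2^{-2M}$, $\mathsf{Learn}^{P,D}$ outputs either $\bot$ or a $D$-oracle circuit that computes $P$ everywhere.*
2. *Suppose that $D$ accepts $\mathcal U_M$ with probability at least $1/2$, and accepts the output of each $G_j^P$ with probability at most $1/(400m)$. Then $\mathsf{Learn}^{P,D}$ outputs such a circuit with probability at least $1-2^{-2M}$.*

*Proof.* Fix a set $Y\subseteq\mathbb F$ of size $\Delta+1$, and distinct elements $u_{\nu,y}\in\mathbb F$ for $\nu\in[R]$ and $y\in Y$.

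**The generators.** Given $\sigma=(\sigma_1,\dots,\sigma_m)$, we define curves $\Gamma_j\colon\mathbb F\to\mathbb F^j$ and lists $\Lambda_j$ of $R$ points in $\mathbb F^j$. The list $\Lambda_0$ consists of $R$ empty tuples. For $j\ge1$, let $\Gamma_j$ be the curve of degree less than $R(\Delta+1)$ with
$$\Gamma_j(u_{\nu,y})=(\Lambda_{j-1}[\nu],\,y)\qquad(\nu\in[R],\ y\in Y),$$
and let $\Lambda_j[\nu]=\Gamma_j(Q(\sigma_j)[\nu])$. Each curve is interpolated afresh, so the degrees do not grow with $j$. For $x\in\mathbb F^m$, set
$$T_j(u)=P(\Gamma_j(u),x_{j+1},\dots,x_m).$$
This polynomial has degree at most $\Delta R(\Delta+1)\le d$, and it depends only on $x$ and $\sigma_1,\dots,\sigma_{j-1}$. Define $G_j^P(\sigma,x,z)=\mathsf{NW}^{T_j}(z)$. The seed length and running time are as claimed.

**Computing $P$ on most points.** For $0\le j\le m$, consider the list
$$V_j=\big(P(\Lambda_j[\nu],x_{j+1},\dots,x_m)\big)_{\nu\in[R]}.$$
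The list $V_m$ does not depend on $x$, and every entry of $V_0$ is $P(x)$. For $j\ge1$, the entries of $V_j$ are the values of $T_j$ on $Q(\sigma_j)$.

Given $V_j$, we run $\mathsf{Dec}^D$ to obtain $T_j$. If this succeeds, we know
$$T_j(u_{\nu,y})=P(\Lambda_{j-1}[\nu],y,x_{j+1},\dots,x_m)$$
for all $\nu$ and all $\Delta+1$ values $y\in Y$. Interpolating in $y$ and substituting $y=x_j$ gives $V_{j-1}$. Thus $m$ successful decodings lead from $V_m$ to $P(x)$.

Assume the hypothesis of item 2, and choose $\sigma$, $x$ and the decoder's coins uniformly. For each $j$, Markov's inequality shows that
$$\Pr_z[D(\mathsf{NW}^{T_j}(z))=1]\le1/4$$
except with probability $1/(100m)$. Fix $x$ and $\sigma_1,\dots,\sigma_{j-1}$ for which this inequality holds. The string $\sigma_j$ is still uniform, so by Lemma 5 the decoder fails on the true list $V_j$ with probability at most $M^{-2}$. A union bound over $j$ shows that the procedure fails to compute $P(x)$ with probability at most $0.01+m/M^2\le0.02$.

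Now choose $\sigma$ and the coins at random, obtain $V_m$ by $R$ queries to $P$, and hardwire all of these. The procedure becomes a $D$-oracle circuit of size $\mathrm{poly}(M)$ with input $x$. Under the hypothesis of item 2, with probability at least $1/2$ this circuit errs on at most a $0.04$ fraction of $\mathbb F^m$.

**Testing and correcting.** The algorithm $\mathsf{Learn}$ draws $M^2$ such circuits independently and compares each with $P$ on $M^2$ random points. It keeps the first circuit $E$ whose observed error is at most $0.05$, and outputs $\bot$ if there is none. Except with probability $2^{-\Omega(M^2)}$, all observed errors are within $0.01$ of the true errors. In that case a circuit that is kept has error at most $0.06$, whatever $D$ is. Under the hypothesis of item 2, some circuit is kept except with probability $2^{-\Omega(M^2)}$.

It remains to apply standard self-correction to $E$. Fix $x$ and choose $v\in\mathbb F^m$ uniformly. Each point $x+uv$ with $u\ne0$ is uniform, so with probability at least $3/4$ the circuit errs on at most a quarter of these points. Then $u\mapsto P(x+uv)$ is the unique polynomial of degree at most $\Delta$ that agrees with $u\mapsto E(x+uv)$ on at least $2q/3$ points. Fact 4 finds it, and its value at $0$ is $P(x)$.

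A majority vote over $M^2$ independent directions $v$ has error $2^{-\Omega(M^2)}$ for each $x$. There are only $q^m=2^{O(M\log M)}$ points $x$. So hardwiring random directions gives a circuit that is correct everywhere, except with probability $2^{-\Omega(M^2)}$. This circuit is the output. For large $M$, the failure probabilities sum to at most $2^{-2M}$. □

### 3.3 From programs to generators

**Lemma 7** (Arithmetization). *Let $\Pi$ be a closed program of size at most $S$ and arity at most $\ell$, where $1\le\ell\le S\le M$. Put $m=3\lceil\ell/\log M\rceil$. There are polynomials $P_1,\dots,P_L\colon\mathbb F^m\to\mathbb F$ of total degree at most $\Delta$, with $L\le3S^2$, such that the following can be done in deterministic time $\mathrm{poly}(M)$, given $(\Pi,\ell,M)$:*

1. *evaluating $P_i$ with oracle access to $P_1,\dots,P_{i-1}$;*
2. *computing $\mathrm{val}(\Pi)$ with oracle access to $P_1,\dots,P_L$.*

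*Proof.* Let $\mu=m/3$, and fix a set $H\subseteq\mathbb F$ of size $M$. Identify $H$ with $\{0,1\}^{\log M}$, and hence $H^\mu$ with the strings of length $\mu\log M\ge\ell$. Each wire $w$ of $\Pi$ defines a Boolean function on $H^\mu$: its value when its circuit reads the appropriate prefix of the string. Let $F_w$ be the extension of this function to a polynomial of degree less than $M$ in each variable.

In the same way, let $\mathrm{bit}_i$ extend the $i$-th bit, and let $\mathrm{EQ}$ extend the equality predicate on $H^\mu\times H^\mu$. The first depends on one variable, and the second is a product of $\mu$ bivariate polynomials. Both can therefore be evaluated in time $\mathrm{poly}(M)$.

Recall that $\mathbb F$ has characteristic 2. Define a polynomial $\Phi_w(U,V)$ in $2\mu$ variables as follows.

- If $w$ carries the constant $c$, let $\Phi_w=c\cdot\mathrm{EQ}(U,V)$.
- If $w$ is the $i$-th input of its circuit, let $\Phi_w=\mathrm{bit}_i(U)\,\mathrm{EQ}(U,V)$.
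- If $w$ is the NAND of $w_1$ and $w_2$, let $\Phi_w=(1+F_{w_1}(U)F_{w_2}(U))\,\mathrm{EQ}(U,V)$.
- If $w$ is an output of an oracle gate with inputs $w_1,\dots,w_r$, let $w'$ be the corresponding output wire of the circuit being called. Reading $F_{w_i}$ as $0$ for $i>r$, let
$$\Phi_w=F_{w'}(V)\prod_{i=1}^{\mu\log M}\big(1+\mathrm{bit}_i(V)+F_{w_i}(U)\big).$$

On $H^{2\mu}$, the last product is the indicator that $V$ is the query made on input $U$, padded with zeros. So in all four cases, $\sum_{v\in H^\mu}\Phi_w(u,v)=F_w(u)$ for $u\in H^\mu$. By uniqueness of the extension,
$$F_w(X)=\sum_{u,v\in H^\mu}\mathrm{EQ}(X,u)\,\Phi_w(u,v).$$

For $0\le j\le2\mu$, let $P_{w,j}$ be the sum of $\mathrm{EQ}(X,U)\Phi_w(U,V)$ over all assignments from $H$ to the last $j$ variables of $(U,V)$. We regard it as a polynomial in all $m$ variables. Order these polynomials first by circuit, then topologically by wire, and then by $j$.

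We have $P_{w,2\mu}=F_w$. Hence $P_{w,0}$ can be evaluated from earlier polynomials, and a value of $P_{w,j+1}$ is a sum of $M$ values of $P_{w,j}$. The polynomials $F_w$ of the final output wires give $\mathrm{val}(\Pi)$.

There are at most $S(2\mu+1)\le3S^2$ polynomials. Each $P_{w,0}$ is a product of at most $\mu\log M+4\le3M$ factors of degree at most $2\mu M\le2M^2$. Summation does not raise the degree, so all degrees are at most $6M^3\le\Delta$. □

We can now state the tradeoff that we need. The frequency $S^{-5}$ in item 3 does not depend on the output length $M$. This matters because in Section 4 the output length exceeds the number of candidate thresholds.

**Theorem 8** (Frequent hitting or fast evaluation). *There are an integer $a\ge2$ and a probabilistic oracle algorithm $\mathsf{Rec}$ with the following properties. Let $S$ be sufficiently large, let $1\le\ell\le S\le M$ with $M$ a power of two, and let $\Pi$ be a closed program of size at most $S$ and arity at most $\ell$.*

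1. *From $(\Pi,\ell,M)$ one can construct, in deterministic time $M^a$, a program of size at most $M^a$ and arity at most $a(\ell+\log M)$ that computes a generator $G\colon\{0,1\}^s\to\{0,1\}^M$.*
2. *For every test $D$, $\mathsf{Rec}^D(\Pi,\ell,M)$ runs in time $M^a$. Its output is in $\{\mathrm{val}(\Pi),\bot\}$ with probability at least $1-2^{-M}$.*
3. *If $\Pr[D(\mathcal U_M)=1]\ge1/2$ and $\Pr[D(G(\mathcal U_s))=1]\le S^{-5}$, then the output is $\mathrm{val}(\Pi)$ with probability at least $1-2^{-M}$.*

*Proof.* Take the polynomials of Lemma 7. The generator $G$ uses $\lceil\log(Lm)\rceil$ seed bits to select $(i,j)\in[L]\times[m]$, giving each pair probability at least $1/(2Lm)$. It applies $G_j^{P_i}$ to the rest of the seed.

Convert the oracle algorithms for $P_1,\dots,P_L$ and $G$ into oracle circuits. In this order, they form a program of size $\mathrm{poly}(M)$ and arity $O(m\log M)=O(\ell+\log M)$. This proves item 1.

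The algorithm $\mathsf{Rec}$ runs $\mathsf{Learn}$ on $P_1,\dots,P_L$ in turn. It answers queries to $P_i$ using Lemma 7 and the circuits already obtained. If any call returns $\bot$, so does $\mathsf{Rec}$. Otherwise it computes $\mathrm{val}(\Pi)$ from the circuits.

A learned circuit contains only the answers to the learner's queries, and does not call earlier circuits. So all the circuits obey the same $\mathrm{poly}(M)$ size bound, and the total time is $\mathrm{poly}(M)$. As long as the earlier circuits are correct, $\mathsf{Learn}$ receives the true oracle $P_i$. Item 2 follows since $L2^{-2M}\le2^{-M}$.

Under the hypothesis of item 3, $D$ accepts the output of each $G_j^{P_i}$ with probability at most $2LmS^{-5}$. This is at most $1/(400m)$, because $800Lm^2\le21600S^4\le S^5$. Item 2 of Lemma 6 now applies to every call, and the same union bound finishes the proof. □

## 4 Pseudodeterministic thresholds from hitting sets

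Fix an algorithm $W$ as in Theorem 2, and let $a$ be the constant of Theorem 8.

### 4.1 Choosing a threshold with a generator

Let $N$ be a sufficiently large power of two, and put $K=N^8$. The *candidates* for $N$ are the numbers $1/4+j/(2K)$ with $0\le j<K$. A candidate $\tau$ is *crowded* if
$$\Pr_{C\sim W(1^N)}\big[\,|p(C)-\tau|\le N^{-9}\,\big]>1/N.$$

**Lemma 9** (Flagging crowded candidates). *There is an integer $\lambda\ge1$, depending only on $W$, and a map $Z_N$ from $\{0,1\}^{N^\lambda}$ to sets of candidates, computable uniformly in time $\mathrm{poly}(N)$, such that:*

1. *$|Z_N(r)|\le N^2$ for every $r$;*
2. *$\Pr_r[\tau\in Z_N(r)]\ge1/2$ for every crowded $\tau$.*

*Proof.* Use $r$ to draw $N^2$ circuits from $W(1^N)$, and to estimate the acceptance probability of each from $N^{20}$ random inputs. For each estimate, put the nearest candidate in $Z_N(r)$, breaking ties downward. Choose $\lambda$ so that $N^\lambda$ random bits suffice. Item 1 is immediate.

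If $\tau$ is crowded, then except with probability $e^{-N}$ some drawn circuit has $|p(C)-\tau|\le N^{-9}$. The estimate for the first such circuit has error at most $N^{-9}$, except with probability $2e^{-2N^2}$. Since $2N^{-9}<1/(4K)$, the nearest candidate to this estimate is $\tau$. □

**Lemma 10** (Selecting a rarely flagged candidate). *There is a constant $b$, depending only on $W$, with the following property. Let $M=N^\lambda$, and suppose that a program of size at most $M^a$ and arity at most $\ell$ computes $G\colon\{0,1\}^s\to\{0,1\}^M$. In deterministic time $N^b$, it can be extended to a closed program of size at most $N^b$ and arity at most $\ell$, whose value is a candidate $\theta$ satisfying*
$$\Pr_{y\sim\mathcal U_s}[\theta\in Z_N(G(y))]\le N^{-6}.$$

*Proof.* Append a circuit $E_s$ that maps $y\in\{0,1\}^s$ to the indicator vector of $Z_N(G(y))$. It calls $G$ once and computes $Z_N$ with ordinary gates, so the $M$ inputs of $Z_N$ do not count toward the arity. For $j=s-1,\dots,0$, append a circuit with $j$ inputs that computes
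$$E_j(y)=E_{j+1}(y0)+E_{j+1}(y1),$$
a vector of $K$ integers of $s+1$ bits each. The last circuit outputs the first candidate whose entry in $E_0$ is smallest.

The entries of $E_0$ sum to at most $2^sN^2$, so the smallest is at most $2^sN^{-6}$. Each new circuit has at most $s\le\ell$ inputs. Since $s\le M^a$, the size and the construction time are polynomial in $N$. □

### 4.2 The iterative win-win argument

*Proof of Theorem 2.* Take $\beta\ge\max\{2a,b,\lambda\}$, large enough that $N_1=2^\beta$ meets all the largeness conditions in this proof and the preceding ones. Write $M_i=N_i^\lambda$, and note that $N_{i+1}=N_i^\beta$.

**The thresholds.** For each level $i\ge1$ we define a generator $G_i$, an arity bound $\ell_i$ and a closed program $\Pi_i$. Level $i$ is *final* if $\ell_i\le3a\lambda\log N_i$. It is *initial* if $i=1$ or level $i-1$ is final.

- If $i$ is initial, $G_i$ is the identity on $M_i$ bits, and $\ell_i=M_i$.
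- Otherwise, $G_i$ is the generator that Theorem 8 builds from $\Pi_{i-1}$, with $\ell=\ell_{i-1}$, $S=N_i$ and $M=M_i$. We set $\ell_i=a(\ell_{i-1}+\log M_i)$.

In both cases, $\Pi_i$ is obtained from the program for $G_i$ by Lemma 10 with $N=N_i$. Define $\theta_i=\mathrm{val}(\Pi_i)$, so that
$$\Pr_y[\theta_i\in Z_{N_i}(G_i(y))]\le N_i^{-6}.\tag{1}$$

By induction, $\Pi_i$ has size at most $N_i^b\le N_{i+1}$ and arity at most $\ell_i\le N_{i+1}$. Indeed, either $\ell_i=N_i^\lambda$, or $\ell_i\le a(N_i+\lambda\log N_i)\le N_i^2$. Thus each use of Theorem 8 is legitimate. The descriptions of $\Pi_1,\dots,\Pi_i$ can be produced in deterministic time $\mathrm{poly}(N_i)$, since producing them does not require evaluating any program.

Let $\rho_i=\ell_i/\log N_i$. At a level that is not initial,
$$\rho_i=\frac a\beta\,\rho_{i-1}+a\lambda,\qquad\text{and hence}\qquad\rho_i-2a\lambda\le\tfrac12(\rho_{i-1}-2a\lambda).$$
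Starting from any initial level, we therefore reach a level with $\rho_i\le3a\lambda$, which is final. So the levels split into infinitely many finite *blocks*, each running from an initial level to a final one.

**The algorithm.** On input $i$, $\mathsf{Thr}$ constructs $\Pi_i$ and proceeds as follows.

1. If $i$ is final, it computes $\mathrm{val}(\Pi_i)$ by tabulation.
2. Otherwise, for each candidate $\tau$ for $N_{i+1}$, let $D_\tau(r)=1$ if and only if $\tau\in Z_{N_{i+1}}(r)$. It runs $\mathsf{Rec}^{D_\tau}(\Pi_i,\ell_i,M_{i+1})$ for every $\tau$. It returns the first answer other than $\bot$, or $\bot$ if there is none.

The first case takes time $2^{O(\ell_i)}\mathrm{poly}(N_i)=\mathrm{poly}(N_i)$ and is always correct. The second takes time $\mathrm{poly}(N_{i+1})=\mathrm{poly}(N_i)$. There, all calls to $\mathsf{Rec}$ behave as Theorem 8 promises, except with probability $N_{i+1}^8\,2^{-M_{i+1}}\le2^{-N_i}$. This proves item 1.

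**Every block contains a successful level.** At the initial level of a block the generator is the identity. By (1) and Lemma 9, the threshold at that level is not crowded. Let $i$ be the last level in the block for which $\theta_i$ is not crowded.

If $i$ is final, then $\mathsf{Thr}(i)=\theta_i$. Otherwise $i+1$ lies in the same block, and $\theta_{i+1}$ is crowded. By Lemma 9, the test $D_{\theta_{i+1}}$ accepts a uniform string with probability at least $1/2$. By (1), it accepts the output of $G_{i+1}$ with probability at most $N_{i+1}^{-6}\le N_{i+1}^{-5}$. Item 3 of Theorem 8 therefore applies to the call with $\tau=\theta_{i+1}$, and $\mathsf{Thr}(i)=\theta_i$ with probability at least $1-2^{-N_i}$.

In either case level $i$ satisfies item 2. Since there are infinitely many blocks, the theorem follows. □

## 5 Pseudo-derandomizing approximation

### 5.1 Approximation from thresholds

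Let $f$ have an FPRAS, and let $B(x,\varepsilon;r)$ be its output with accuracy $\varepsilon/4$ and coins $r$. After hardwiring finitely many values of $f$, we may assume that it fails with probability at most $1/5$ on every input. For $|x|=n$, its outputs are less than $2^\nu$, where $\nu=\mathrm{poly}(n,1/\varepsilon)$. Define the grid
$$\mathcal V_{n,\varepsilon}=\{u2^j: u,j\in\mathbb Z,\ 0\le u\le8/\varepsilon,\ 0\le j\le\nu\},$$
which has size $\mathrm{poly}(n,1/\varepsilon)$. For $v\in\mathcal V_{n,\varepsilon}$, let $C_{x,\varepsilon,v}$ be a circuit, constructed in polynomial time, that accepts $r$ if and only if $B(x,\varepsilon;r)\le v$.

**Lemma 11** (Quantiles are accurate). *For every $\theta\in[1/4,3/4]$, there is a least $v\in\mathcal V_{n,\varepsilon}$ with $p(C_{x,\varepsilon,v})>\theta$, and it lies in $[(1-\varepsilon)f(x),(1+\varepsilon)f(x)]$.*

*Proof.* If $v<(1-\varepsilon/4)f(x)$, then $p(C_{x,\varepsilon,v})\le1/5<\theta$. This gives the lower bound.

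Let $y$ be the largest possible output of $B(x,\varepsilon;\cdot)$ that is at most $(1+\varepsilon/4)f(x)$. There is a grid point $v$ with $y\le v\le(1+\varepsilon/4)y$. If $y\le8/\varepsilon$, take $v=y$. Otherwise choose $j$ with $4/\varepsilon\le y/2^j<8/\varepsilon$, and take $v=\lceil y/2^j\rceil2^j$. For this point, $p(C_{x,\varepsilon,v})\ge4/5>\theta$ and $v\le(1+\varepsilon/4)^2f(x)\le(1+\varepsilon)f(x)$. □

*Proof of Theorem 1.* Choose an integer $c_0\ge1$ such that $|\mathcal V_{n,\varepsilon}|\le T^{c_0}$ whenever $T\ge2$ and $n,1/\varepsilon\le T$. Put $c_1=c_0+5$.

**The sampler.** On input $1^N$, the algorithm $W$ sets $T=\lfloor N^{1/c_1}\rfloor$ and picks $z$, $n$ and $1/\varepsilon$ independently from $[T]$. It runs the $z$-th probabilistic Turing machine on $1^n$ for $T$ steps. If the machine outputs some $x\in\{0,1\}^n$, then $W$ picks $v\in\mathcal V_{n,\varepsilon}$ and outputs $C_{x,\varepsilon,v}$. Otherwise it outputs the constant-zero circuit. Each of the four choices is made with fair coins, giving every option at least half of its uniform probability.

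This algorithm runs in polynomial time and does not depend on $t$. Apply Theorem 2 to it with $\beta\ge k$. Call $i$ *good* if it satisfies item 2 of that theorem.

**The input lengths.** The *level* of $n$ is the least $i$ with $t(n)^{c_1}\le N_i$. Let $I$ be the set of lengths whose level is good. For $i\ge2$, put $T_i=N_{i-1}^{1/c_1}$. The lengths of level $i$ are exactly those with $T_i<t(n)\le T_i^\beta$, which proves item 3. For large $i$, the first $n$ with $t(n)>T_i$ satisfies $t(n)\le t(n-1)^2\le T_i^2$. Hence every large level contains a length, and $I$ is infinite.

**The algorithm.** Let $n=|x|$ have level $i$, and put $\eta=N_i^{-9}$. Define $g(x,\varepsilon)$ to be the grid point given by Lemma 11 for $\theta=\theta_i$. On input $(x,\varepsilon)$, the algorithm $A$ does the following.

1. It runs $\mathsf{Thr}(i)$. If the answer is $\bot$, it outputs $\bot$. Otherwise let $\theta$ be the answer.
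2. By sampling, it estimates $p(C_{x,\varepsilon,v})$ for every $v\in\mathcal V_{n,\varepsilon}$. It takes enough samples that all errors are below $\eta/2$ with probability at least $1-2^{-n-1}$.
3. If some estimate is within $\eta/2$ of $\theta$, or if no estimate exceeds $\theta$, it outputs $\bot$. Otherwise it outputs the least $v$ whose estimate exceeds $\theta$.

Since $N_i\le\max\{2^\beta,t(n)^{c_1\beta}\}$, the running time is $O((t(n)/\varepsilon)^c)$ for a constant $c$ independent of $t$.

Except with probability $2^{-N_i}+2^{-n-1}\le2^{-n}$, step 1 returns $\theta_i$ or $\bot$, and all estimates are accurate. In this event, if $A$ outputs a number, then every estimate is on the same side of $\theta_i$ as the corresponding true probability. The number is therefore $g(x,\varepsilon)$. Together with Lemma 11, this proves item 1.

**The exceptional inputs.** Suppose that the $z$-th machine samples $\{\mathcal D_n\}$ in time $t$. Let $n\in I$ be large, let $i$ be its level, and put $T=\lfloor N_i^{1/c_1}\rfloor$. Then $T\ge t(n)\ge n\ge\max\{z,16\}$.

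Call $(x,\varepsilon,v)$ *close* if $|p(C_{x,\varepsilon,v})-\theta_i|\le\eta$. The algorithm $W(1^{N_i})$ picks each triple $(z,n,1/\varepsilon)$ with probability at least $(2T)^{-3}$. It then draws $x\sim\mathcal D_n$, and picks each $v$ with probability at least $1/(2T^{c_0})$. Because $i$ is good,
$$\sum_{1/\varepsilon\in[T]}\ \sum_{v\in\mathcal V_{n,\varepsilon}}\ \Pr_{x\sim\mathcal D_n}[(x,\varepsilon,v)\text{ is close}]\ \le\ \frac{16\,T^{c_0+3}}{N_i}\ \le\ \frac{16}{T^2}\ \le\ \frac1{t(n)}.$$

So with probability at least $1-1/t(n)$, the input $x$ belongs to no close triple with $\varepsilon\ge1/t(n)$. Fix such an $x$ and any such $\varepsilon$. With probability at least $1-2^{-n}$, step 1 returns $\theta_i$ and all estimates are accurate. Every estimate is then more than $\eta/2$ away from $\theta_i$, and $A$ outputs $g(x,\varepsilon)$. This proves item 2.

If $f$ has only a PRAS, fix $\varepsilon$ throughout and omit its random choice from $W$. The rest of the proof is unchanged. □

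### 5.2 Consequences

The first corollary is stated with the definition used in [OS18, Theorem 4], and strictly strengthens that theorem.

**Corollary 12** (Negligible error in almost polynomial time). *Every integer-valued function with a PRAS has a single scheme, running in time $n^{O(\log^*n)}$ for each fixed $\varepsilon$, that is an i.o.PDAS over every polynomial-time samplable sequence of distributions.*

*Proof.* Apply Theorem 1 with $t(n)=n^{\log^*n}$, which eventually exceeds every polynomial. □

**Corollary 13** (Permanent). *Fix a constant $b$ and a polynomial-time samplable sequence of distributions on $n\times n$ $(0,1)$-matrices. The permanent has an FPRAS with the following property, for arbitrarily large $m$ and all $n\in(m,m^2]$. With probability at least $1-n^{-b}$ over the matrix, the FPRAS is pseudo-deterministic on it for every $\varepsilon\ge n^{-b}$.*

*Proof.* The permanent has an FPRAS by [JSV04]. Encode matrices as strings of length $n^2$, and let the sampler output zeros on other lengths. Apply Theorem 1 with $k=2$ and with $t$ a sufficiently large power of the input length. When $A$ returns $\bot$, run the original FPRAS. □

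**Corollary 14** (Circuit acceptance probability). *Fix a constant $b$ and a polynomial-time samplable sequence of distributions on $n$-bit descriptions of circuits. There is a probabilistic polynomial-time algorithm with the following property for infinitely many $n$. With probability at least $1-n^{-b}$ over $C$, it pseudo-deterministically outputs a number within $n^{-b}$ of $p(C)$.*

*Proof.* For a circuit $C$ with $r$ inputs, let $f(C)=2^r(1+p(C))$. Sampling gives an FPRAS for this integer-valued function. A $(1\pm\varepsilon)$-approximation of $f(C)$ determines $p(C)$ to within $2\varepsilon$. Apply Theorem 1 with $1/\varepsilon=\lceil2n^b\rceil$ and a sufficiently large polynomial $t$. □
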